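# Causal Forecasting under Repeated Interventions: A Sharp Threshold for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For a single atomic intervention, Vankadara et al. (2021) bound the causal risk of a vector autoregressive (VAR) forecaster by $2\kappa$ times its statistical risk, where $\kappa$ is the condition number of the autocovariance matrix. We determine how far this guarantee extends to $k$ interventions. For large $\kappa$, the worst ratio of the two excess risks is $(\Theta(\kappa))^k$. For $\kappa$ near one, there is a transition at
$$K=\exp(\pi^2/\log\kappa).$$
With $k=K^\gamma$ interventions and $\gamma<1$, the worst ratio tends to $1/(1-\sin(\pi\gamma/2))$ as $\kappa\to1$. For $k\ge K$, it is of order $(\log K)^2e^{\Theta(k/K)}$. The order of the process has the same threshold. In particular, bivariate processes arbitrarily close to white noise can become explosive when one component is randomized. For these processes, every learning method needs exponentially many observations to forecast one step ahead under the intervention.

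## 1 Introduction

Interventions on a time series are often repeated. A retailer who randomizes a price does so for many days, while demand and inventory keep reacting. A model fitted to observational data must then forecast from a history that all of these interventions have shaped.

Vankadara et al. (2021) initiated a learning theory for causal forecasting. For causally sufficient VAR processes and one intervention, they show that the condition number $\kappa$ of the autocovariance matrix controls the ratio of causal to statistical risk, and that linear dependence on $\kappa$ is necessary. In their first footnote and their appendix, they state that the analysis carries over to interventions on several components and on consecutive time steps.

That extension needs care. Consider
$$x_t=\begin{pmatrix}2&-2\\2&-2\end{pmatrix}x_{t-1}+\epsilon_t .$$
The coefficient matrix is nilpotent, so the process is stable. If the first component is randomized at every step, the second follows an autoregression with coefficient $-2$ and explodes. Such loss of stability is well known; see, for example, Cinquini et al. (2024). However, this process is strongly correlated, and one might expect a small enough condition number to rule the effect out. We therefore ask:

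> *For how many interventions does a small condition number guarantee causal generalization?*

**Connection to Spectral Factorization.** The condition number constrains the gain of the filter that maps noise to observations. Interventions are also sensitive to its phase. A causal filter with almost constant gain can slowly accumulate phase across time scales, and $K$ is the time scale at which the phase can first reach a right angle.

**Our Contributions.**

a. We show that the bound $2\kappa$ extends to $2\kappa^k$, and that the power $k$ is necessary already for VAR(1) processes (Proposition 1).

b. For $1<\kappa\le2$, we locate the onset of exponential growth up to absolute constant factors, both in the number of interventions and in the order. Below the threshold we find the exact limiting ratio (Theorem 1). The upper bounds hold in every dimension. The lower bounds hold for bivariate processes, and for scalar processes of unrestricted order (Corollary 1).

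c. For every $\kappa>1$, we prove an exponential sample size lower bound against arbitrary forecasters (Theorem 2).

d. Our main tool is a dimension-free bound on the phase of a well-conditioned analytic matrix function (Lemma 2). It also controls principal submatrices of Cholesky factors.

## 2 Causal Learning Theory under Repeated Interventions

**Notation.** We write $\mathbb I$ for the identity matrix, $\|\cdot\|$ for Euclidean and spectral norms, and $\operatorname{Re}F=(F+F^*)/2$. The letters $c,C$ denote positive absolute constants.

**Statistical and Causal Models.** We consider stationary VAR($p$) processes in $\mathbb R^d$,
$$x_t=A_1x_{t-1}+\dots+A_px_{t-p}+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}N(0,\mathbb I).\tag{1}$$
They are assumed stable, meaning that $A(z)=\mathbb I-\sum_lA_lz^l$ is invertible for $|z|\le1$. Following Vankadara et al., we read (1) as structural equations. There are no hidden confounders or instantaneous effects. Define
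$$\kappa(A)=\max_{|z|=1}\|A(z)\|^2\cdot\max_{|z|=1}\|A(z)^{-1}\|^2 .$$
This is the condition number of the autocovariance operator of the whole process. It bounds the condition number of the autocovariance matrix $\Sigma_n$ for every window length $n$.

**Definition 1 (Repeated interventions).** Let $I$ be a finite nonempty set of pairs $(t,i)$ with $t\le-1$. The intervened process $\tilde x$ is obtained by replacing the equation for each $(t,i)\in I$ with $\tilde x_{t,i}=\xi_{t,i}$. Each $\xi_{t,i}$ is drawn from the observational marginal of $x_{t,i}$, independently of the other draws and of the noise.

**Definition 2 (Causal amplification).** For a forecaster $f(x)=\sum_{l=1}^{\nu}\hat A_lx_{-l}$ of any finite order $\nu$, let
$$\mathcal S(f)=\mathbb E\|x_0-f(x)\|^2,\qquad \mathcal G_I(f)=\mathbb E\|\tilde x_0-f(\tilde x)\|^2 .$$
The true coefficients minimize both risks, with value $d$. Set
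$$\Lambda(A,I)=\sup_{f:\ \mathcal S(f)>d}\frac{\mathcal G_I(f)-d}{\mathcal S(f)-d}.$$
Let $R(\kappa,k,p)$ be the supremum of $\Lambda(A,I)$ over all dimensions, all stable VAR($p$) processes with $\kappa(A)\le\kappa$, and all $I$ with $|I|\le k$.

For $I=\{(-1,i)\}$, the risk $\mathcal G_I$ is the one-step average causal error of Vankadara et al. The forecaster sees the intervened history and predicts only one step, so there is no compounding of its own earlier forecasts.

**Total Effects.** Write $A(z)^{-1}=\sum_{l\ge0}\Psi_lz^l$. Let $\Psi$ be the matrix with entries $\Psi_{(t,i),(s,j)}=(\Psi_{t-s})_{ij}$ for $s\le t\le-1$, and zero for $s>t$. Then $x=\Psi\epsilon$, and $\Psi$ is unit lower triangular in lexicographic order. We put
$$T=\Psi_{II},\qquad \tau=\|T^{-1}\|\ge1 .$$
The matrix $T$ lists the total effects of the intervened variables on each other in the original model.

## 3 Limits of Causal Generalization for VAR

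We first state the results and then interpret them. All proofs are in Appendix B. The starting point is a reduction to $\tau$.

**Lemma 1 (Amplification and total effects).** *If $\kappa(A)\le\kappa$, then*
$$\tau^2\le\tau^2\min_{(t,i)\in I}\operatorname{Var}(x_{t,i})\le\Lambda(A,I)\le2\kappa\tau^2 .$$
*Moreover, there is $\vartheta\in[0,\pi/2)$ such that*
$$\kappa^{-1}\tau^2\le\sec^2\vartheta\le\kappa\tau^2,\qquad \kappa^{-1}\le(1-\sin\vartheta)\,\Lambda(A,I)\le\kappa .$$

**Proposition 1 (Each intervention can cost a factor $\kappa$).** *For all $\kappa>1$ and $k,p\ge1$,*
$$(\kappa/576)^k\le R(\kappa,k,p)\le2\kappa^k .$$

For small $\kappa$, this leaves open whether $R$ is bounded in $k$. Our main result settles that question.

**Theorem 1 (Threshold for causal generalization).** *Let $1<\kappa\le2$, $K=\exp(\pi^2/\log\kappa)$ and $j=\min\{k,p\}$.*

*(a) If $j\le e^{-44}K$, then*
$$c\Big(\frac{\log K}{\log(K/j)}\Big)^2\le R(\kappa,k,p)\le C\Big(\frac{\log K}{\log(K/j)}\Big)^2 .$$

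*(b) If $p\ge3K$, then for every $k$,*
$$\tfrac1{50}(\log K)^2\big(e^{k/K}-1\big)\le R(\kappa,k,p)\le C(\log K)^2e^{Ck/K}.$$
*The upper bound holds for all $p$.*

*(c) If $\kappa\to1$ and $\log j/\log K\to\gamma\in[0,1)$, then*
$$R(\kappa,k,p)\longrightarrow\frac1{1-\sin(\pi\gamma/2)} .$$

*All lower bounds hold already for $d=2$ and $I=I_k:=\{(-k,1),\dots,(-1,1)\}$.*

Theorem 1 concerns the worst forecaster. The next result shows that no choice of learning method avoids the exponential cost.

**Theorem 2 (Finite sample lower bound).** *Let $1<\kappa\le2$, $k\ge1$ and $n\ge\max\{k,7K\}$. There are two stable bivariate VAR processes, of order at most $7K$ and with $\kappa(A)\le\kappa$, that have the following properties.*

*(i) One fixed VAR forecaster has excess statistical risk at most $1/n$ under both.*

*(ii) Let $\hat f$ be any measurable function of an observational trajectory of length $n$ and an independent history $(\tilde x_{-n},\dots,\tilde x_{-1})$ intervened on $I_k$. Under at least one of the two processes, with $f^*$ its optimal forecaster,*
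$$\mathbb P\big(\|\hat f-f^*(\tilde x)\|^2\ge\Delta\big)\ge0.3,\qquad \Delta=\frac{e^{k/(2K)}-1}{25600\,kn}.$$

Thus, for large $k$, bounded excess causal risk requires $n=\Omega(e^{k/(2K)}/k)$. Truncating the loss at $M$ does not remove the gap. Since $\epsilon_0$ is symmetric and independent of the data, the expected truncated causal risk is at least $0.15\min\{M,\Delta\}$.

We now present the tool behind the upper bounds. For $1<\kappa\le2$ and $m\ge1$, write
$$b=\frac{\log\kappa}4,\qquad h=\sinh b,\qquad r_m=\frac{m-1}{m+1},\qquad \theta_m=\frac{2b}\pi\log m=\frac\pi2\cdot\frac{\log m}{\log K}.$$

**Lemma 2 (Well-conditioned analytic functions rotate slowly).** *Let $F$ be a square matrix function, holomorphic and invertible near the closed unit disc. Suppose that $\|F\|,\|F^{-1}\|\le e^b$ on the disc and that $F(0)$ is Hermitian positive definite. Then*
$$\|F'(z)\|\le\frac{8h}{\pi(1-|z|^2)}\qquad(|z|<1).$$
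*If $1\le m\le K$ and $\cos\theta_m>3h$, then*
$$\operatorname{Re}F(z)\succeq(\cos\theta_m-3h)\,\mathbb I\qquad(|z|=r_m).$$

**Proposition 2 (Few interventions or few lags).** *Let $A$ have order $p$, with $\kappa(A)\le\kappa\le2$, and let $|I|\le k$. Each of the following holds when its denominator is positive:*
$$\tau\le\frac{e^{\,b+4k/(m-1)}}{\cos\theta_m-3h}\qquad(1<m\le K),\tag{2}$$
$$\tau\le\frac{e^{3b}}{\cos\theta_{2p+1}-8h}\qquad(2p+1\le K).\tag{3}$$

**Descendants are the source of the divergence.** Vankadara et al. obtain the interventional covariance by erasing the off-diagonal entries in the intervened rows and columns. This is valid when no unintervened regressor descends from an intervened variable, as in their main setting. It can fail when one component is randomized at consecutive times. Their bound would then give $\Lambda\le2\kappa$. Theorem 1(b) excludes this, and every other bound independent of $k$, for each $\kappa>1$.

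**Good conditioning protects against many interventions.** For $\kappa=1+\delta$, the bound $2\kappa^k$ stays bounded only for $k=O(1/\delta)$. Theorem 1 gives bounded amplification up to $k=\exp(\gamma\pi^2/\delta)$ for every $\gamma<1$. The constant $\pi^2$ cannot be increased.

**Spacing and dimension do not matter.** The proof of (2) uses only triangularity and bounds on singular values. It therefore applies to all $k\times k$ principal submatrices of a well-conditioned Cholesky factor, however large that factor is.

## 4 Nearly White Processes That Explode

Let $1<\kappa\le2$ and $a=\tanh2b=(\kappa-1)/(\kappa+1)$. Let
$$\sigma_p(\omega)=\frac4\pi\sum_{l\le p,\ l\text{ odd}}\Big(1-\frac l{p+1}\Big)\frac{\sin l\omega}{l}$$
be the Fejér mean of $\operatorname{sgn}(\sin\omega)$. It satisfies $|\sigma_p|<1$. By the Fejér–Riesz theorem, there is a complex polynomial $P$ of degree at most $p$, without zeros in the closed disc, such that
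$$P(0)=1,\qquad |P(e^{i\omega})|^2\ \propto\ 1+a\sigma_p(\omega).$$
Write $P(z)=\sum_l(u_l+iv_l)z^l$ with real $u_l,v_l$, and define
$$A(z)=\sum_{l=0}^p\begin{pmatrix}u_l&-v_l\\v_l&u_l\end{pmatrix}z^l .\tag{4}$$

**Proposition 3 (The construction matches the upper bounds).** *The process (4) is stable and has $\kappa(A)<\kappa$. For $I=I_k$ and $1\le m\le\min\{K,p/3\}$,*
$$\frac1\tau\le\sqrt\kappa\,\Big(\cos\theta_m+\frac{2h}{\sqrt{e^{k/m}-1}}\Big).\tag{5}$$

For real $r$, the matrix $A(r)$ is a multiple of a rotation. For $m\le p$, its angle at $r=r_m$ has size $\theta_m+O(b)$. When $p\ge3K$, the angle reaches $\pi/2$ inside the disc, and there $A_{22}$ vanishes. But $A_{22}$ is the autoregressive polynomial of the second component once the first is randomized. So the intervened process is unstable.

The effect also occurs without a second component.

**Corollary 1 (Scalar processes).** *For every $k$, the matrix $T$ of (4) and $I_k$ is a limit of total effect matrices of stable scalar AR processes with condition number below $\kappa$, intervened at $k$ equally spaced times. Hence, when the order is unrestricted, Theorem 1 holds with $j=k$ within the class $d=1$.*

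## 5 Related Work

**Causal Forecasting.** The closest work is Vankadara et al. (2021), whose model and risks we use. Thams et al. (2022) describe the optimal linear forecast after one intervention. Butler et al. (2024) compute counterfactual VAR trajectories from total effects. Cinquini et al. (2024) show by example that forcing a variable can destabilize a VAR process. Recovering joint intervention effects from single intervention effects is known in linear models (Nandy et al., 2017), and Lemma 1 rests on the same algebra. We know of no earlier result relating the number of tolerable interventions to the condition number.

**Factorization and Control.** Two ideas in Section 4 are classical. A step in gain produces a logarithmically large phase (Bode, 1945). Holding an output fixed exposes the zero dynamics of a system (Isidori, 1995). Logarithmic sensitivity is also known for triangular truncation (Kwapień and Pełczyński, 1970), for Cholesky factors (Edelman and Mascarenhas, 1995), and for polynomial spectral factors (Boche and Pohl, 2007). Those results concern the size of a perturbation of the whole factor. Ours concern inverses of its principal submatrices, and give the constant in the threshold and the growth beyond it.

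**Reinforcement Learning.** Wang et al. (2020) prove that offline policy evaluation can require exponentially many samples in the horizon despite perfectly conditioned features. Their examples use the freedom to choose features, dynamics, data distribution and target policy. Here a single stationary law determines both the mechanisms and the randomization. In particular, $\kappa=1$ forces $\Lambda=1$, and the question is how this guarantee deteriorates as $\kappa$ grows.

## 6 Discussion and Conclusion

The condition number controls causal generalization up to about $\exp(\pi^2/\log\kappa)$ interventions, and for any number of interventions if the order is well below that value. The threshold is large for nearly white processes: at $\kappa=2$, we have $K\approx1.5\cdot10^6$. For large $\kappa$, two interventions already break the linear bound.

We have not optimized the absolute constants. We do not determine the constant in the exponent of Theorem 1(b), or the precise critical order between $e^{-44}K$ and $3K$. Corollary 1 does not control the order of the scalar examples.

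# Supplementary Material

## A Background

**Spectral bounds.** By Parseval's identity, convolution with the Fourier coefficients of a bounded matrix function $H$ on the circle has $\ell^2$ operator norm at most $\sup\|H\|$. If $\operatorname{Re}H\succeq\mu\mathbb I$ on the circle, the same holds for the convolution operator and its principal submatrices. A square matrix $M$ with $\operatorname{Re}M\succeq\mu\mathbb I$ and $\mu>0$ satisfies $\|M^{-1}\|\le1/\mu$.

Suppose $\kappa(A)\le\kappa$, and set
$$\alpha=\Big(\max_{|z|=1}\|A\|\Big)^{-2},\qquad \beta=\max_{|z|=1}\|A^{-1}\|^2,\qquad \lambda=(\alpha\beta)^{1/4}.$$
Then $\alpha\mathbb I\preceq\Sigma_n\preceq\beta\mathbb I$ and $\beta/\alpha\le\kappa$. Since $A(0)=\mathbb I$, the maximum principle gives $\kappa^{-1}\le\alpha\le1\le\beta\le\kappa$. Consequently,
$$e^{-b}\le\lambda\le e^b,\qquad \|\lambda A(z)\|\le e^b,\qquad \|(\lambda A(z))^{-1}\|\le e^b\qquad(|z|\le1).\tag{6}$$

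**Harmonic functions.** If $u$ is real and harmonic near the closed disc, with $|u|\le h$ on the disc, then
$$|\nabla u(z)|\le\frac{4h}{\pi(1-|z|^2)}.\tag{7}$$
At $z=0$, this classical bound follows by rotation from $\partial_xu(0)=\frac1\pi\int_{-\pi}^\pi u(e^{i\omega})\cos\omega\,d\omega$. Composing with a disc automorphism gives the general case.

**Trigonometric polynomials.** The Fejér–Riesz theorem says that a strictly positive trigonometric polynomial of degree at most $p$ equals $|Q(e^{i\omega})|^2$ for a polynomial $Q$ of degree at most $p$ without zeros in the closed disc. Fejér means are averages against a kernel that is positive almost everywhere. For bounded functions, they converge at points of continuity.

**Constants.** For $1<\kappa\le2$, we have $\log K>14$, $b<0.18$ and $h/b\le1+b^2/5$. Also $\cos\theta_m=\sin\big(\frac\pi2\log(K/m)/\log K\big)$. Hence, for $1\le m\le K$,
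$$h\le\frac{2.5}{\log K},\qquad \frac{\log(K/m)}{\log K}\le\cos\theta_m\le\frac\pi2\cdot\frac{\log(K/m)}{\log K}.\tag{8}$$

## B Proofs of Main Results

### Proof of Lemma 1

Let $\tilde\epsilon_t=\tilde x_t-\sum_lA_l\tilde x_{t-l}$. Then $\tilde\epsilon=\epsilon$ outside $I$, and $\tilde x=\Psi\tilde\epsilon$. With $B=\Psi_{I,I^c}$, this gives
$$\xi=T\tilde\epsilon_I+B\epsilon_{I^c}.\tag{9}$$

Both excess risks are sums over the $d$ rows of the coefficient error. Therefore $\Lambda$ is the supremum of $\mathbb E(q^\top\tilde x)^2/\mathbb E(q^\top x)^2$ over finitely supported $q\ne0$. With $v=\Psi^\top q$, the quotient is $\mathbb E(v^\top\tilde\epsilon)^2/\|v\|^2$. Every finitely supported $v$ arises in this way, because $A$ is a polynomial. By continuity, we may take the supremum over all nonzero $v\in\ell^2$.

Write $v_I=T^\top y$ and $v_{I^c}=w$. Let $\Sigma_I=\operatorname{Cov}(x_I)=TT^\top+BB^\top$, and let $D=\operatorname{Cov}(\xi)$ be its diagonal. By (9),
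$$\Lambda=\sup_{(y,w)\ne0}\frac{y^\top Dy+\|w-B^\top y\|^2}{\|T^\top y\|^2+\|w\|^2}.\tag{10}$$

Taking $w=0$ gives the lower bounds, since $D\succeq\mathbb I$. For the upper bound, $\Sigma_I\preceq\kappa\mathbb I$ implies
$$y^\top Dy\le\kappa\tau^2\|T^\top y\|^2,\qquad \|B^\top y\|^2\le(\kappa\tau^2-1)\|T^\top y\|^2 .$$
By Cauchy–Schwarz, $\|w-B^\top y\|^2\le\kappa\tau^2(\|T^\top y\|^2+\|w\|^2)$. Thus $\Lambda\le2\kappa\tau^2$.

Finally, define $\cos^2\vartheta=\min_{y\ne0}\|T^\top y\|^2/(y^\top\Sigma_Iy)$. The bounds on $\sec^2\vartheta$ follow from $\kappa^{-1}\mathbb I\preceq\Sigma_I\preceq\kappa\mathbb I$. Both $D$ and $\Sigma_I$ have spectrum in $[\alpha,\beta]$, so replacing $D$ by $\Sigma_I$ changes (10) by a factor of at most $\kappa$.

After this replacement, $y=0$ gives the value one. Otherwise, normalize $y^\top\Sigma_Iy=1$ and put $s=\|B^\top y\|$. The supremum over $w$ is
$$\sup_{\rho\ge0}\frac{1+(\rho+s)^2}{1-s^2+\rho^2}=\frac1{1-s},$$
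because
$$1-s^2+\rho^2-(1-s)\big(1+(\rho+s)^2\big)=s(\rho-1+s)^2 .$$
The largest possible $s$ is $\sin\vartheta$. ∎

### Proof of Proposition 1

Since $\det T=1$ and $\|T\|\le\sqrt\kappa$, we have $\tau\le\kappa^{(k-1)/2}$. Lemma 1 gives the upper bound.

The lower bound is trivial for $\kappa\le576$. Otherwise, let $d$ be the largest integer with $9\cdot4^d\le\kappa$. Then $d\ge3$ and $4^{d-2}>\kappa/576$. Let $S_d$ be the $d\times d$ lower shift matrix, and put $A(z)=\mathbb I-2zS_d$. This process is stable, with $\|A\|\le3$ and $\|A^{-1}\|\le2^d$ on the circle. So $\kappa(A)\le\kappa$.

For $u=(e_1+e_d)/\sqrt2$,
$$u^\top A(z)^{-1}u=1+2^{d-2}z^{d-1}.$$
Change coordinates orthogonally so that $u$ is the first coordinate. This preserves the noise law and $\kappa(A)$. Intervene on that coordinate at $k$ times spaced $d-1$ apart. Then $T=\mathbb I+2^{d-2}S_k$, whose inverse has an entry of modulus $2^{(d-2)(k-1)}$. The intervened coordinate has variance at least $4^{d-2}$. Lemma 1 gives $\Lambda\ge4^{(d-2)k}$. ∎

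### Proof of Lemma 2

Put $G=F^{-1}$, $W=(F+G^*)/2$ and $Z=(F-G^*)/2$. If $F=Ue^SV^*$ is a singular value decomposition, then $W=U\cosh(S)V^*$ and $Z=U\sinh(S)V^*$. So the singular values of $W$ lie in $[1,\cosh b]$, and $\|Z\|\le h$.

The function $Z$ is harmonic in $z=x+iy$. Applying (7) to $\operatorname{Re}(u^*Zv)$ for unit vectors $u,v$ bounds both $\|\partial_xZ\|$ and $\|\partial_yZ\|$ by $4h/(\pi(1-|z|^2))$. Moreover,
$$\partial_yZ=\tfrac i2\big(F'+(G')^*\big)=i\,\partial_xW .$$
So $\partial_xW$ obeys the same bound. The first claim follows from $F'=\partial_xW+\partial_xZ$.

For the second claim, rotate the disc so that $z=r_m$. Fix a unit vector $v$, and measure angles using the real inner product $\operatorname{Re}(u^*v)$. The curve $x\mapsto W(x)v$, for $0\le x\le r_m$, has length at most
$$\int_0^{r_m}\frac{4h\,dx}{\pi(1-x^2)}=\frac hb\,\theta_m\le\theta_m+\frac{\pi b^2}{10}\le\theta_m+h .$$
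It stays outside the open unit ball, so its radial projection to the unit sphere is no longer.

The matrix $W(0)$ is Hermitian with spectrum in $[1,\cosh b]$. The angle between $v$ and $W(0)v$ therefore has cosine at least $1/\cosh b$. Its tangent, and hence the angle itself, is at most $h$.

So the angle between $v$ and $W(r_m)v$ is at most $\theta_m+2h$. This is less than $\pi/2$, because $\pi/2-\theta_m\ge\cos\theta_m>3h$. Since $\|W(r_m)v\|\ge1$ and $F=W+Z$,
$$\operatorname{Re}\big(v^*F(r_m)v\big)\ge\cos(\theta_m+2h)-h\ge\cos\theta_m-3h .\qquad∎$$

### Proof of Proposition 2

**Few interventions.** We may assume $|I|=k$. Restrict $\Psi$ to the times from the first intervention to $-1$. This finite matrix is a section of convolution with $A^{-1}$. By triangularity, its inverse is the corresponding section of convolution with $A$. By (6), the singular values of $\Psi/\lambda$ lie in $[e^{-b},e^b]$.

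Partition the indices into consecutive, possibly empty, blocks numbered $0,\dots,2k$, so that the odd blocks are the single elements of $I$. Let $n(i)$ be the number of the block containing $i$. By polar decomposition, each diagonal block of $\Psi$ is a positive definite matrix times an orthogonal matrix. Let $O$ be the block diagonal matrix of these orthogonal factors. It equals $1$ on the odd blocks.

The matrix $M=\Psi O^\top/\lambda$ is block lower triangular with positive definite diagonal blocks, and $M_{II}=T/\lambda$. Define a matrix polynomial by
$$F(z)_{il}=z^{n(i)-n(l)}M_{il}\quad\text{if }n(i)\ge n(l),\qquad F(z)_{il}=0\quad\text{otherwise}.$$
The same rule applied to $M^{-1}$ gives $F(z)^{-1}$. On the circle, $F(z)$ is unitarily similar to $M$. By the maximum principle, $\|F\|,\|F^{-1}\|\le e^b$ on the disc. Also $F(0)$ is the block diagonal part of $M$, which is positive definite.

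Lemma 2 now gives $\operatorname{Re}F(r_m)_{II}\succeq(\cos\theta_m-3h)\mathbb I$. With $E=\operatorname{diag}(r_m,r_m^3,\dots,r_m^{2k-1})$, we have $F(r_m)_{II}=ETE^{-1}/\lambda$. Therefore
$$\tau\le\frac{\lambda^{-1}r_m^{-2k}}{\cos\theta_m-3h}.$$
Since $\lambda^{-1}\le e^b$ and $r_m^{-1}\le e^{2/(m-1)}$, this proves (2).

**Few lags.** Apply Lemma 2 to $F=\lambda A$ with $m=2p+1$, so that $r:=r_m=p/(p+1)$. The polynomial $F'$ has degree less than $p$. The maximum principle for $z^{-p}F'(z)$ on $|z|\ge r$ gives
$$\|F'(z)\|\le r^{-p}\frac{8h}{\pi(1-r^2)}\le\frac{8eh}{\pi(1-r^2)}\qquad(r\le|z|\le1).$$
For $|z|=1$, it follows that $\|F(z)-F(rz)\|\le8eh/(\pi(1+r))\le5h$. Thus $\operatorname{Re}F\succeq\mu\mathbb I$ on the circle, where $\mu=\cos\theta_{2p+1}-8h$. By (6),
$$\operatorname{Re}A^{-1}=\lambda\,(F^{-1})^*(\operatorname{Re}F)F^{-1}\succeq e^{-3b}\mu\,\mathbb I .$$
The matrix $T$ is a principal submatrix of convolution with $A^{-1}$. Hence $\operatorname{Re}T\succeq e^{-3b}\mu\mathbb I$, which proves (3). ∎

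### Proof of Proposition 3

**Conditioning.** The orthonormal vectors $(1,\mp i)^\top/\sqrt2$ diagonalize $A(z)$, with eigenvalues $P(z)$ and $P^\#(z):=\overline{P(\bar z)}$. Hence $A$ is stable, $A(0)=\mathbb I$, and
$$\kappa(A)=\frac{\max(1+a\sigma_p)}{\min(1+a\sigma_p)}<\frac{1+a}{1-a}=\kappa .$$
Put
$$\phi(z)=\sum_{l\ge0}\phi_lz^l:=\big(A(z)^{-1}\big)_{11}=\tfrac12\big(1/P(z)+1/P^\#(z)\big).$$
Then $T=(\phi_{i-l})_{0\le i,l<k}$, where $\phi_l=0$ for $l<0$.

**Phase.** Choose $\log P(0)=0$, and let $g(r)=-\operatorname{Im}\log P(r)$ for $0\le r<1$. Then $\phi(r)=\cos g(r)/|P(r)|$. Let
$$Q_r(\omega)=\frac{2r\sin\omega}{1-2r\cos\omega+r^2}=2\sum_{l\ge1}r^l\sin l\omega$$
be the conjugate Poisson kernel. It is nonnegative on $[0,\pi]$. The Schwarz integral formula and the oddness of $\sigma_p$ give
$$g(r)=\frac1{2\pi}\int_{-\pi}^\pi Q_r(\omega)\log|P(e^{i\omega})|\,d\omega=\frac1{2\pi}\int_0^\pi Q_r(\omega)\operatorname{artanh}\big(a\sigma_p(\omega)\big)\,d\omega .$$

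Since $a/(1-a^2)=\frac12\sinh4b\le4b$, the mean value theorem gives $\operatorname{artanh}(a\sigma_p)\ge2b-4b(1-\sigma_p)$. At $r=r_M$, termwise integration gives $\int_0^\pi Q_r=2\log M$ and
$$\int_0^\pi Q_r\,(1-\sigma_p)=4\sum_{l\text{ odd}}\frac{r^l}l\min\Big\{1,\frac l{p+1}\Big\}\le\frac{4r}{(1-r^2)(p+1)}\le\frac M{p+1}.$$
Therefore
$$g(r_M)\ge\frac{2b}\pi\Big(\log M-\frac M{p+1}\Big).$$

Take $M=em\le p+1$. Then $g(r_M)\ge\theta_m\ge0=g(0)$, so $g(r)=\theta_m$ for some $r\in[0,r_M]$. Using $|1/P(r)|\le\sqrt\beta\le\sqrt\kappa$ and $r_M\le e^{-2/M}$, we obtain
$$|\phi(r)|\le\sqrt\kappa\cos\theta_m,\qquad r^{2k}\le e^{-k/m}.\tag{11}$$

**A test vector.** Let $y=(1,r,\dots,r^{k-1})^\top$. For $0\le l<k$,
$$(T^\top y)_l=\phi(r)\,r^l-\sum_{i\ge k}\phi_{i-l}\,r^i .$$
The last sum involves only coefficients of $\phi$ with positive index. On the circle, $A^*$ has no positive frequencies. So these are also Fourier coefficients of
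$$\chi=(A^{-1}-\lambda^2A^*)_{11}=\lambda(F^{-1}-F^*)_{11},\qquad F=\lambda A .$$
By (6) and a singular value decomposition, $|\chi|\le2\lambda h\le2\sqrt\kappa\,h$. The convolution bound in Appendix A yields
$$\|T^\top y\|\le|\phi(r)|\,\|y\|+2\sqrt\kappa\,h\Big(\sum_{i\ge k}r^{2i}\Big)^{1/2}.$$
The last sum equals $\|y\|^2r^{2k}/(1-r^{2k})$. Dividing by $\|y\|$ and using (11) proves (5). ∎

### Proof of Theorem 1

By Lemma 1, $\tau^2\le\Lambda\le4\tau^2$. We use (8) throughout.

**(a)** Take $m=2j+1\le3j$. Apply (2) if $j=k$, and (3) if $j=p$. Both numerators are bounded. Since $\log(K/j)\ge44$, both denominators are at least
$$\frac{\log(K/j)-\log3-20}{\log K}\ge\frac{\log(K/j)}{2\log K}.$$
This proves the upper bound.

For the lower bound, suppose $j\ge3$ and take $m=j/3$ in (5). Then $k/m\ge3$, so $1/\tau\le C\log(K/j)/\log K$. For $j<3$, the bound $\tau\ge1$ suffices.

**(b)** Take $m=e^{-8}K>400$ in (2). The denominator is at least $1/(2\log K)$, so $\tau\le Ce^{Ck/K}\log K$. For the lower bound, take $m=K$ in (5). Since $\cos\theta_K=0$,
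$$\tau^2\ge\frac{e^{k/K}-1}{4\kappa h^2}\ge\frac{(\log K)^2}{50}\big(e^{k/K}-1\big).\tag{12}$$

**(c)** Now $b,h\to0$. When $j=k$, use (2) with $m=1+k\log K$. When $j=p$, use (3). In both cases the numerator tends to $1$ and the denominator tends to $\cos(\pi\gamma/2)$.

In the other direction, (5) with $m=j/3$ gives $1/\tau\le\cos(\pi\gamma/2)+o(1)$. The case $j<3$ can persist only if $\gamma=0$, and then $\tau\ge1$ suffices.

Thus the supremum of $\tau$ tends to $\sec(\pi\gamma/2)$. The second part of Lemma 1 gives the stated limit. ∎

### Proof of Theorem 2

**The two processes.** Define $\kappa'<\kappa$ by $\exp(\pi^2/\log\kappa')=2K$. Let $A^{(0)}$ be the process (4) with parameter $\kappa'$ and order $\lceil6K\rceil$. By (12), it has $\tau^2\ge e^{k/(2K)}-1$. Set
$$\eta=\frac1{20\sqrt n},\qquad A^{(1)}(z)=\operatorname{diag}(1-\eta z,\,1)\,A^{(0)}(z).$$
Both processes are stable and have order at most $7K\le n$. We have $\kappa(A^{(1)})\le\kappa'\big(\frac{1+\eta}{1-\eta}\big)^2\le\kappa$, because
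$$2\log\frac{1+\eta}{1-\eta}\le5\eta\le\frac1{10\sqrt K}\le\frac{\pi^2\log2}{\log K\,\log2K}=\log\frac\kappa{\kappa'}.$$

For any history $x$, let $\rho(x)$ be the first coordinate of the residual $x_{-1}-\sum_lA^{(0)}_lx_{-1-l}$. The optimal forecasters $f_0,f_1$ of the two processes satisfy
$$f_1(x)-f_0(x)=\eta\,\rho(x)\,e_1 .$$
Under the observational law of $A^{(1)}$, these first residual coordinates form an AR(1) process with coefficient $\eta$. So $f_0$ has excess statistical risk $\eta^2/(1-\eta^2)\le1/n$ under $A^{(1)}$, and zero under $A^{(0)}$. This proves (i).

**Indistinguishability.** Collect the following independent pieces in one vector:

- the training trajectory;
- the test values $x_{-k-n},\dots,x_{-k-1}$ before the intervention;
- the intervention values $\xi$;
- the test noises $\epsilon_{t,2}$ for $-k\le t\le-1$.

This is a centered Gaussian vector of dimension at most $6n$. Call its covariance $V_i$ under $A^{(i)}$. The two processes share their second equation, so the learner's data are the same function of this vector under both. Let $\mathbb P_0,\mathbb P_1$ be the laws of the data.

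The spectral density of $A^{(1)}$ lies between $(1+\eta)^{-2}$ and $(1-\eta)^{-2}$ times that of $A^{(0)}$. The same comparison therefore holds for $V_1$ and $V_0$. Every eigenvalue $\mu$ of $V_0^{-1}V_1$ thus satisfies $|\mu-1|\le3\eta$, and hence $\mu-1-\log\mu\le9\eta^2$. The Gaussian formula for relative entropy, data processing and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12\cdot6n\cdot9\eta^2=\tfrac{27}{400},\qquad \mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\sqrt{27/800}<0.2 .$$

**Separation.** Under $\mathbb P_0$, the variable $\rho(\tilde x)$ is the last entry of $\tilde\epsilon_I$. By (9), it is centered Gaussian, and its variance $s^2$ is at least the squared norm of the last row of $T^{-1}$. Since $T^{-1}$ is lower triangular Toeplitz, that row has the largest norm. Hence $s^2\ge\tau^2/k$.

With $\mathbb P_0$-probability at least $1-1/(2\sqrt{2\pi})>0.8$, we have $|\rho(\tilde x)|\ge s/4$. On that event, at least one of
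$$E_i=\{\|\hat f-f_i(\tilde x)\|\ge\eta s/8\},\qquad i=0,1,$$
occurs. Both events depend only on the learner's data. Therefore $\mathbb P_0(E_0)+\mathbb P_1(E_1)\ge0.8-0.2=0.6$. Finally, $(\eta s/8)^2\ge\tau^2/(25600\,kn)\ge\Delta$. ∎

### Proof of Corollary 1

Write $-\log P=u+iv$, where $u,v$ are holomorphic near the closed disc, have real Taylor coefficients, and vanish at $0$. Then $1/P^\#=e^{u-iv}$. Expand
$$e^{u(w)+qv(w)}=\sum_{l\ge0}H_l(q)\,w^l .$$
Each $H_l$ is a polynomial of degree at most $l$, because $v(0)=0$. Moreover, $\phi_l=\frac12\big(H_l(i)+H_l(-i)\big)$.

Fix integers $M\ge1$ and $N>Mk$. Let $q_M$ be the Laurent polynomial with $q_M(e^{i\omega})=i\sigma_M(\omega)$. Its coefficients are real, and its powers lie in $[-M,M]$. Define
$$\psi(z)=\sum_l\psi_lz^l=\exp\big(u(z^N)+q_M(z)\,v(z^N)\big).$$
Since $N>M$, the exponent is holomorphic near the closed disc and vanishes at $0$. So $\psi$ has real coefficients, has no zeros there, and satisfies $\psi(0)=1$. On the circle, $|\sigma_M|\le1$ makes $\log|\psi(z)|$ a convex combination of $-\log|P(z^N)|$ and $-\log|P^\#(z^N)|$. Hence
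$$\frac{\max|\psi|^2}{\min|\psi|^2}\le\kappa(A)<\kappa .$$

The series $\psi=\sum_lH_l(q_M(z))z^{Nl}$ converges uniformly on the circle. Its $l$th term contains only powers in $[Nl-Ml,\,Nl+Ml]$. If $0\le s<k$ and $l\ne s$, then $l\le k|l-s|$, so $Ml<N|l-s|$. Only the term $l=s$ therefore contributes to $z^{Ns}$. By bounded convergence,
$$\psi_{Ns}=\frac1{2\pi}\int_{-\pi}^\pi H_s\big(i\sigma_M(\omega)\big)\,d\omega\longrightarrow\phi_s\qquad(M\to\infty).$$

Take as autoregressive polynomial a Taylor polynomial of $1/\psi$ of sufficiently high degree, at least $Nk$. By uniform convergence on the closed disc, the resulting process is stable and has condition number below $\kappa$. Its impulse responses up to lag $Nk$ equal those of $\psi$. Intervening at $k$ times spaced $N$ apart gives the lower triangular Toeplitz matrix with first column $(\psi_{Ns})_{0\le s<k}$, which converges to $T$.

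The lower bounds in Theorem 1 use only $\tau$ and Lemma 1, so they carry over. ∎
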